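# The Sample Complexity of Compressed Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressed maximum likelihood (CML) fits an unmodified model to a compressed sample. For models that are $\varepsilon$-close to a class with $s$ crossings, Hao and Orlitsky showed that CML learns from $\tilde{\mathcal O}(s/\varepsilon^3)$ observations, whereas the minimax sample size is $\Theta(s/\varepsilon^2)$. We determine, up to a factor $\log\log(1/\varepsilon)$, the best sample size attainable by compressing observations one at a time. It is $s\log^3(1/\varepsilon)/\varepsilon^2$. Censoring each observation to a random interval attains this bound, over both continuous and discrete domains. The lower bound holds for every channel, even one designed with knowledge of the true distribution. Histograms, by contrast, need $\Omega(s/\varepsilon^3)$ observations. For arbitrary classes on a finite domain, we show that a Hilbert-space margin determines, up to polynomial factors, whether a fixed channel can make maximum likelihood succeed.

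## 1. Introduction

Maximum likelihood (ML) can fail on statistically easy problems. For a mixture of two Gaussians, the likelihood grows without bound as one component collapses onto an observation (Kiefer & Wolfowitz, 1956). Even when a maximizer exists, it may converge polynomially more slowly than the best estimator (Birgé & Massart, 1993).

The usual repairs change the estimator. They restrict it to a sieve (Wong & Shen, 1995), or replace the likelihood by another criterion (Cheng & Amin, 1983; Yatracos, 1985; Baraud et al., 2017). Hao & Orlitsky (2021) proposed changing the data instead: compress the sample, and maximize the probability of the result over the original model. This paper asks how close to optimal such a repair can be.

### 1.1. Known Guarantees of CML

The *crossing number* of a class of densities on $\mathbb R$ is the largest number of sign changes of a difference of two members. Call a model $\mathcal P$ *$(s,\varepsilon)$-structured* if it has an $\varepsilon$-cover in $\ell_1$ with crossing number at most $s$. Piecewise polynomials, Gaussian mixtures and mixtures of log-concave densities are examples.

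Hao & Orlitsky (2021) compress the sample to a histogram on $s/\varepsilon$ intervals, chosen from an independent *pilot* sample. They obtain error $\mathcal O(\varepsilon)$ from $\mathcal O(s\log(s/\varepsilon)/\varepsilon^3)$ observations. Their quantile compressor for $\{1,\dots,N\}$ uses $\mathcal O(s\log N/\varepsilon^3)$. To our knowledge, these are the best previous bounds for CML.

Minimum-distance methods need only $\Theta(s/\varepsilon^2)$ observations, which is optimal (Devroye & Lugosi, 2001; Chan et al., 2014; Acharya et al., 2017). They have recently been extended to Hellinger loss (Compton & Li, 2026).

### 1.2. Memoryless Compression

An unrestricted compressor can hide any estimator. It could, for instance, output one bit saying whether the sample and the pilot agree to within $2\varepsilon$ on all unions of $s$ intervals. Maximizing the probability of that bit is the minimum-distance method under another name.

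We therefore study compressors that keep the likelihood a product. A *memoryless compressor* applies one Markov kernel $K$, the *channel*, independently to each of $X_1,\dots,X_n\sim p$. It produces $Y_1,\dots,Y_n\sim Kp$. The channel may be chosen from an independent pilot sample, and is then treated as fixed. Histograms are the special case in which $K$ reports a cell of a partition.

Write
$$\ell(q):=\sum_{i=1}^n\log\frac{dKq}{dKp}(Y_i).$$
A *$\beta$-approximate CML estimate* is a member of $\mathcal P$ whose likelihood is at least $\beta$ times the supremum over $\mathcal P$. If $p\in\mathcal P$, any such estimate $\hat p$ has $\ell(\hat p)\ge\log\beta$.

We say that CML *learns $\mathcal P$ to accuracy $\alpha$* if, for each $p\in\mathcal P$, with probability at least $2/3$, $\tfrac12$-approximate estimates exist and all lie within $\ell_1$-distance $\alpha$ of $p$.

## 2. Main Results

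### 2.1. The Optimal Rate

Our compressor, *multiscale censoring*, replaces each observation by an interval that contains it. The interval's resolution is random, and fine resolutions are rare. The compressor uses $s$, $\varepsilon$ and a pilot of size $n$, but no other information about the model.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $s\ge1$, $\varepsilon,\delta\in(0,1/2]$, $\beta\in(0,1]$, and*
$$n\ge C\,\frac{s\log^3(1/\varepsilon)+\log(1/(\beta\delta))}{\varepsilon^2}.$$
*Apply multiscale censoring to a sample from any density or integer-valued distribution $p$. With probability at least $1-\delta$, simultaneously for all $(s,\varepsilon)$-structured models containing $p$, every $\beta$-approximate CML estimate satisfies $\|\hat p-p\|_1\le11\varepsilon$.*

Thus ML on censored data is minimax optimal up to logarithms. The logarithms cannot be removed, and their exponent is exactly three.

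**Theorem 2.** *For every $A\ge1$ there is $c>0$ such that, for all $s\ge5$ and $\varepsilon\le c$, some $(s,\varepsilon)$-structured model has the following property. If CML with any memoryless compressor learns it to accuracy $A\varepsilon$, then*
$$n\ge\frac{c\,s\log^3(1/\varepsilon)}{\varepsilon^2\log\log(1/\varepsilon)}.$$
*This holds even if the channel depends on the model and on the true distribution.*

### 2.2. Consequences and Further Results

**Structured distributions.** Mixtures of $t$ univariate Gaussians have crossing number $\mathcal O(t)$ (Kalai et al., 2010). Theorem 1 learns them from $\mathcal O(t\log^3(1/\varepsilon)/\varepsilon^2)$ observations, with no constraint on the parameters. Mixtures of $t$ log-concave densities have $s=\tilde{\mathcal O}(t/\sqrt\varepsilon)$ (Chan et al., 2014). For them the CML bound drops from $\tilde{\mathcal O}(t\varepsilon^{-7/2})$ to the near-optimal $\tilde{\mathcal O}(t\varepsilon^{-5/2})$.

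**Histograms.** Theorem 3 shows that every histogram compressor needs $\Omega(s/\varepsilon^3)$ observations. The continuous bound of Hao & Orlitsky (2021) is therefore tight for histograms, apart from its logarithm.

**General classes.** Theorem 4 treats arbitrary classes on a finite domain. A fixed channel makes ML succeed with polynomially many observations if and only if some bounded Hilbert-space feature map separates distant distributions by an inverse-polynomial margin. Theorem 5 gives a model on which memoryless CML needs exponentially more observations than the minimum-distance method, even with a pilot.

**Earlier techniques.** Reporting a random level of a dyadic tree is familiar from locally private range queries (Cormode et al., 2019). The exponent three parallels the $\log^{3/2}$ error of private continual counting, recently proved optimal by Bairaktari et al. (2026). Our channels obey no privacy constraint, and our lower bound comes from overfitting.

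Its proof draws on three known ideas. One is the use of the Hilbert transform to bound threshold factorizations (Kwapień & Pełczyński, 1970). Another is the use of a channel's $\chi^2$ trace (Acharya et al., 2020). The third is stochastic localization (Eldan, 2013), in a discrete form. The margin in Theorem 4 is related to the factorization norms that govern local privacy (Edmonds et al., 2020).

## 3. Preliminaries

**General notation.** Logarithms are natural unless marked, and $a\wedge b=\min\{a,b\}$. We write $D(\cdot\|\cdot)$ for relative entropy and $I(\cdot\,;\cdot)$ for mutual information. Following Hao & Orlitsky (2021), we turn an integer-valued observation into a continuous one by subtracting an independent uniform variable on $[0,1)$. This preserves $\ell_1$-distances and crossing numbers, so it suffices to treat densities.

**Crossings and intervals.** If $p,q$ belong to an $(s,\varepsilon)$-structured model, there is a union $J$ of at most $s$ intervals with
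$$\|p-q\|_1\le2\big(p(J)-q(J)\big)+4\varepsilon.\tag{1}$$
Indeed, their representatives $p',q'$ in the cover satisfy $\|p'-q'\|_1=2(p'(J)-q'(J))$ for such a $J$. Passing to a representative changes the mass of $J$ by at most $\varepsilon/2$.

**VC inequality.** With $\mathcal O((s+\log(1/\delta))/\varepsilon^2)$ observations, with probability $1-\delta$, the empirical distribution is within $\varepsilon$ of $p$ on every union of $s$ intervals (Devroye & Lugosi, 2001).

**Conjugate functions.** On $\mathbb T=\mathbb R/\mathbb Z$ and for $0<r<1$, the Poisson kernel and its conjugate are
$$P_r(y)=\frac{1-r^2}{1-2r\cos2\pi y+r^2},\qquad \tilde P_r(y)=\frac{2r\sin2\pi y}{1-2r\cos2\pi y+r^2}.$$
The kernel $P_r$ is a density with maximum $\frac{1+r}{1-r}$. Also $\tilde P_r*P_r=\tilde P_{r^2}$ and $\|\tilde P_r\|_1=\frac2\pi\log\frac{1+r}{1-r}$. Parseval's identity and Zygmund's inequality (Zygmund, 1959, Chapter VII) give, for an absolute constant $C_0$,
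$$\|\tilde P_r*f\|_2\le\|f\|_2,\qquad\|\tilde P_r*f\|_1\le C_0\Big(1+\int|f|\log^+|f|\Big).\tag{2}$$

**Hypercontractivity.** For functions on $\{\pm1\}^n$ with the uniform measure, let $T_\rho$ multiply the degree-$j$ Fourier coefficients by $\rho^j$, where $0\le\rho\le1$. It is an averaging operator, and $\|T_\rho F\|_2\le\|F\|_{1+\rho^2}$ (Bonami, 1970). If $F\ge0$ and $\mathbb EF=1$, Hölder's inequality gives $\mathbb EF^{1+\rho^2}\le(\mathbb EF^2)^{\rho^2}$. Hence
$$\mathbb E(T_\rho F)^2\le(\mathbb EF^2)^{2\rho^2}.\tag{3}$$

## 4. Structured Distributions

This section proves Theorem 1.

### 4.1. Compressor

Let $L=\lceil\log_2(1/\varepsilon)\rceil$. Discard fewer than $s2^L$ pilot points so that the number remaining is a multiple of $s2^L$. Cut $\mathbb R$ into $s2^L$ intervals, the *leaves*, that contain equally many pilot points.

For $0\le j\le L$, merge consecutive runs of $2^{L-j}$ leaves into $s2^j$ *blocks* of level $j$. The blocks form $s$ binary trees. A level-$j$ block $B$ has pilot mass $\nu(B)=2^{-j}/s$. Define
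$$a_j=2^{j/2}\wedge L,\qquad\omega=\sum_{j=0}^La_j2^{-j},\qquad w_j=a_j2^{-j}/\omega.$$
Then $1\le\omega\le4$ and $\sum_j1/a_j\le6$.

For each observation, the compressor draws a level $j$ with probability $w_j$ and reports the level-$j$ block containing it. This takes $\log_2s+\mathcal O(1)$ bits on average.

### 4.2. CML Estimator

If the reported blocks are $B_1,\dots,B_n$, the estimator is
$$\hat p=\arg\max_{q\in\mathcal P}\prod_{i=1}^nq(B_i).$$
This is the ordinary likelihood for interval-censored data (Turnbull, 1976).

Let $n_B$ be the number of times $B$ is reported. For $B$ of level $j$, its mean is $\mu_B=nw_jp(B)$. Put
$$\operatorname{dev}(a,b)=a\log(a/b)-a+b,\qquad y_B=\operatorname{dev}(n_B,\mu_B),$$
and recall that $\operatorname{dev}(a,b)\ge(\sqrt a-\sqrt b)^2$. For a set $\mathcal F$ of blocks, write $y(\mathcal F)=\sum_{B\in\mathcal F}y_B$. Call $\mathcal F$ *closed* if it contains every ancestor of each of its members.

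### 4.3. Typical Events

By the VC inequality, with probability at least $1-\delta/2$,
$$|p(J)-\nu(J)|\le2^{-L-2}\quad\text{for every union $J$ of at most $2s$ blocks.}\tag{4}$$
Condition on such a pilot. The next lemma separates the blocks into an exceptional set with little total noise and a remainder with little noise along each path.

**Lemma 1.** *With probability at least $1-\delta/2$, there is a set $\mathcal F$ of blocks such that:*

1. *$y(\mathcal F)=\mathcal O(sL+\log(1/\delta))$;*
2. *$p(B)\ge\nu(B)/2$ for every $B\notin\mathcal F$;*
3. *for each leaf, the sum of $y_B$ over the blocks $B\notin\mathcal F$ containing it is at most $24(L+1)$.*

*Proof.* Split $y_B=y_B^++y_B^-$ according to the sign of $n_B-\mu_B$. The Chernoff bound gives $\Pr(y_B^\pm\ge u)\le e^{-u}$, so $\mathbb Ee^{y_B^\pm/2}\le2$. Multinomial counts are negatively associated (Dubhashi & Ranjan, 1998). The $y_B^+$ are increasing in the counts, and the $y_B^-$ are decreasing. Cauchy–Schwarz therefore gives $\mathbb Ee^{y(\mathcal F)/4}\le2^{|\mathcal F|}$ for each fixed $\mathcal F$.

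A closed set of size $t$ is described by one bit for each root and two bits for each member. So there are at most $2^{s+2t}$ of them, and
$$\sum_{\mathcal F\text{ closed}}\mathbb Ee^{y(\mathcal F)/4-3|\mathcal F|}\le2^s\sum_{t\ge0}(8e^{-3})^t\le2^{s+1}.$$
Put $u=\log(2^{s+2}/\delta)$. With probability at least $1-\delta/2$,
$$y(\mathcal F)\le12|\mathcal F|+4u\quad\text{for every closed }\mathcal F.\tag{5}$$

Call a leaf $B$ *light* if $p(B)<\nu(B)/2$. By (4), fewer than $s$ leaves are light. The blocks containing a light leaf form a closed set $\mathcal F_0$ with $|\mathcal F_0|\le s(L+1)$.

Choose a closed $\mathcal F\supseteq\mathcal F_0$ maximizing $y(\mathcal F)-24|\mathcal F|$. Claim 2 is immediate. Adding all the blocks that contain a given leaf keeps the set closed, so maximality gives claim 3. Comparison with $\mathcal F_0$ gives $24|\mathcal F|\le y(\mathcal F)+24|\mathcal F_0|$. Together with (5), this yields $y(\mathcal F)\le24|\mathcal F_0|+8u$, which is claim 1. □

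These events do not involve the model. Assume from now on that they hold.

### 4.4. Guarantees of CML

For any density $q$, let
$$h_j^2=\sum_{B\text{ of level }j}\Big(\sqrt{q(B)}-\sqrt{p(B)}\Big)^2,\qquad h^2=\sum_jw_jh_j^2.$$

**Censoring preserves interval discrepancies.** Let $J$ be a union of at most $s$ intervals, and let $J'$ be the union of the leaves contained in one of them. The set $J\setminus J'$ lies in at most $2s$ leaves, so $p(J\setminus J')\le3\varepsilon$ by (4).

Decompose $J'$ into maximal blocks, and let $J_j$ be the union of those of level $j$. There are at most $2s$ of them, so $p(J_j)\le3\cdot2^{-j}$. Since $p(B)-q(B)\le2\sqrt{p(B)}\,|\sqrt{p(B)}-\sqrt{q(B)}|$, two applications of Cauchy–Schwarz give
$$p(J)-q(J)\le3\varepsilon+\sum_j2\sqrt{3\cdot2^{-j}}\,h_j\le3\varepsilon+2\Big(3\omega\sum_ja_j^{-1}\Big)^{1/2}h\le3\varepsilon+17h.\tag{6}$$

**Censoring limits overfitting.** For $B$ of level $j$, let $\mu_B'=nw_jq(B)$ and $\theta_B=\sqrt{\mu_B'}-\sqrt{\mu_B}$. Then $\sum_B\theta_B^2=nh^2$. Since $\sum_B\mu_B'=\sum_B\mu_B=n$,
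$$\ell(q)=\sum_B\ell_B,\qquad\ell_B:=n_B\log\frac{\mu_B'}{\mu_B}-\mu_B'+\mu_B=y_B-\operatorname{dev}(n_B,\mu_B').$$

For $B\in\mathcal F$, use $\theta_B^2\le2y_B+2\operatorname{dev}(n_B,\mu_B')$ to obtain
$$\ell_B\le2y_B-\theta_B^2/2.$$

For $B\notin\mathcal F$, use $\log t\le2(\sqrt t-1)$ to obtain
$$\ell_B\le2z_B\theta_B-\theta_B^2,\qquad z_B:=(n_B-\mu_B)/\sqrt{\mu_B}.$$
Claim 2 of Lemma 1 gives $\mu_B\ge n\varepsilon^2/(32s)\ge1$. It also gives $w_j/p(B)\le2sL$. Therefore
$$|z_B|\le\sqrt{y_B}\Big(2+\sqrt{y_B/\mu_B}\Big)\le1+2y_B,\qquad|\theta_B|\le\frac{|\mu_B'-\mu_B|}{\sqrt{\mu_B}}\le\sqrt{2nsL}\,|q(B)-p(B)|.$$
Bound $|q(B)-p(B)|$ by the corresponding sum over the leaves of $B$, and exchange the sums. Claim 3 yields
$$\sum_{B\notin\mathcal F}|z_B\theta_B|\le49(L+1)\sqrt{2nsL}\,\|q-p\|_1.$$
Altogether, for every density $q$ and an absolute constant $C'$,
$$\ell(q)\le-\frac{nh^2}2+C'\sqrt{nsL^3}\,\|q-p\|_1+C'\big(sL+\log(1/\delta)\big).\tag{7}$$

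**Summary.** Let $q$ be a $\beta$-approximate estimate, and write $\|q-p\|_1=t\varepsilon$. Since $\ell(q)\ge\log\beta$, a large enough $C$ in Theorem 1 turns (7) into $(34h)^2\le(t+1)\varepsilon^2/12$. By (1) and (6),
$$t\le10+\sqrt{(t+1)/12}.$$
Hence $t\le11$, which proves Theorem 1. □

## 5. Necessary Conditions on a Channel

We now derive conditions that any successful channel must satisfy. In this section and the next, constants may depend on $A$, and $\varepsilon$ is sufficiently small in terms of $A$. Put
$$\lambda=(2A+2)\varepsilon,\qquad\eta=\frac{\varepsilon}{2\lambda}=\frac1{4A+4}.$$

### 5.1. Hard Models

The true density is the constant $1$ on $[0,1)$. Fix a partition of $[0,1)$ into finitely many intervals, the *pieces*. Let $\mathcal S$ be the space of functions that are uniformly continuous on each piece. It is separable in the supremum norm.

Let $\mathcal V\subset\mathcal S$ consist of functions with $\int v=0$, $\|v\|_1=1$ and $\|v\|_\infty\le1/(4\lambda)$. Define
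$$\mathcal P(\mathcal V)=\{1\}\cup\{\text{densities }q\in\mathcal S:\ \|q-1-\lambda v\|_1\le\varepsilon\text{ for some }v\in\mathcal V\}.$$
This model has the $\varepsilon$-cover $\{1\}\cup(1+\lambda\mathcal V)$. Every member other than $1$ is more than $2A\varepsilon$ from $1$.

Call $v\in\mathcal S$ *admissible* if $\int v=0$, $\|v\|_\infty\le1/(4\lambda)$, and $v$ is within $\ell_1$-distance $\eta$ of a member of $\mathcal V$.

Fix a channel $K$. Let $\pi_y(f)=\mathbb E[f(X)\mid Y=y]$ for uniform $X$, and write $\pi_i=\pi_{Y_i}$. The version of the likelihood that is continuous on $\mathcal S$ gives $\ell(q)=\sum_i\log\pi_i(q)$. Moreover,
$$\mathbb E\pi_Y(f)=\int f,\qquad\|f\|_K^2:=\mathbb E\pi_Y(f)^2\le\int f^2.$$

Call $K$ *good* if the event that some $q\ne1$ in $\mathcal P(\mathcal V)$ has $\ell(q)\ge-\log2$ has probability at most $1/3$. On that event, either no $\frac12$-approximate estimate exists or one differs from $1$. So if CML learns the model to accuracy $A\varepsilon$, some realization of its channel is good. **For the rest of this section, $K$ is good.**

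### 5.2. Overfitting Cannot Exceed the Signal

Let $G$ be the supremum of $\ell(q)$ over densities $q\in\mathcal S$ with $\|q-1\|_1\le\varepsilon$.

**Lemma 2.** *Let $v$ be admissible and $\Delta=n\lambda^2\|v\|_K^2$. Then $\Delta>1/4$ and $\Pr(G>100\Delta)<1/2$.*

*Proof.* Suppose $\Delta\le1/4$. Then $e^{\ell(1+\lambda v)}$ has mean $1$ and variance $(1+\Delta/n)^n-1<0.29$. By Cantelli's inequality it exceeds $1/2$ with probability greater than $1/3$. This contradicts goodness.

Now let $q_1=1+2\lambda v$. Since $\log(1+t)\ge t-t^2$ for $|t|\le1/2$,
$$\ell(q_1)\ge2\lambda\sum_i\pi_i(v)-4\lambda^2\sum_i\pi_i(v)^2.$$
The first term has mean zero and variance $4\Delta\le16\Delta^2$. The subtracted term has mean $4\Delta$. By the inequalities of Chebyshev and Markov, $\ell(q_1)\ge-20\Delta-80\Delta$ with probability at least $0.9$.

Suppose also that $G>100\Delta$, as witnessed by $q_2$. Then $(q_1+q_2)/2$ belongs to the model, and has $\ell>0$ by concavity. Hence $\Pr(G>100\Delta)\le1/3+0.1$. □

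*Remark.* Approximate maximizers enter only in the first paragraph of this proof. If $\Delta\le1/4$, the laws of $Y^n$ under $1$ and $1+\lambda v$ are within total variation $0.27$. No estimator then succeeds under both. For channels chosen without a pilot, Theorems 2, 3 and 5 therefore also hold for exact maximizers.

Define the weakest signal
$$\sigma=\inf\{\|v\|_K:\ v\text{ admissible}\}.$$
Lemma 2 gives $n\lambda^2\sigma^2\ge1/4$. For the next two lemmas, assume that $\mathcal V$ contains a $\pm1$-valued function, so that $\sigma\le1$.

**Lemma 3.** *There is a constant $C_1$ with the following property. Let $f\in\mathcal S$ be a random function, arbitrarily coupled with $Y^n$, such that $\int f=0$ and $\|f\|_\infty\le1/2$. Then*
$$\mathbb E\Big[\sum_i\pi_i(f)-Q(f)\Big]\le C_1n\varepsilon^2\sigma^2,$$
*where*
$$Q(f):=\sum_i\pi_i(f)^2+n\|f\|_K^2+n\sigma^2\|f\|_1^2.$$

*Proof.* Let $\Gamma\in[0,n/4]$ be the supremum of the bracket over all such functions $f$. We bound $\mathbb E\Gamma$. By separability and monotone convergence, we may restrict $f$ to finitely many segments with one endpoint at $0$. A maximizer $f$ then exists. Shrinking it cannot increase the objective, so $\sum_i\pi_i(f)\ge2Q(f)$, and thus
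$$Q(f)\le\Gamma.\tag{8}$$

Replacing $Y_i$ by an independent copy $Y_i'$ decreases $\Gamma$ by at most $\frac32(|\pi_i(f)|+|\pi_{Y_i'}(f)|)$. The one-sided Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) and (8) give
$$\operatorname{Var}\Gamma\le\tfrac92\,\mathbb EQ(f)\le5\,\mathbb E\Gamma.$$

Next take $t=1\wedge(\varepsilon/\|f\|_1)$. Then $G\ge\ell(1+tf)\ge t\Gamma$. By (8), $\|f\|_1\le\sqrt{\Gamma/n}/\sigma$, so
$$G\ge\Gamma\wedge\varepsilon\sigma\sqrt{n\Gamma}.$$

Suppose $\mathbb E\Gamma>C_1n\varepsilon^2\sigma^2$. For large $C_1$, this forces $\mathbb E\Gamma\ge40$, so $\Gamma\ge\mathbb E\Gamma/2$ with probability at least $1/2$. On that event,
$$G\ge\sqrt{C_1/2}\;n\varepsilon^2\sigma^2>400n\lambda^2\sigma^2.$$
This contradicts Lemma 2 for an admissible $v$ with $\|v\|_K\le2\sigma$. □

### 5.3. A Good Channel Must Compress

**Lemma 4.** *Let $z$ be a random index, and let the densities $b_z$ lie in a compact subset of $\mathcal S$. If $\mathbb E_zb_z=1$ and $b_z\le N$, then*
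$$\mathbb E_z\|b_z-1\|_K^2\le32C_1(2n+N)\varepsilon^2\sigma^2.$$

*Proof.* We apply Lemma 3 to a clipped step of the EM algorithm. Define
$$u(z)=\frac1n\sum_i\pi_i(b_z)-1,\qquad\psi=u\wedge1,\qquad\bar\psi=\mathbb E_z\psi,\qquad Z=\mathbb E_z[u\psi],$$
and take $f=\frac1{16}\mathbb E_z[(\psi-\bar\psi)b_z]$. We have $u\ge-1$ and $\mathbb E_zu=0$. Hence $\int f=0$, $\|f\|_\infty\le1/8$, and $\sum_i\pi_i(f)=nZ/16$.

Jensen's inequality gives $f^2\le\mathbb E_z[(\psi-\bar\psi)^2b_z]/256$. Also $\mathbb E_z\psi^2\le Z$ and $\mathbb E_z[\psi^2(1+u)]\le2Z$. It follows that
$$\int f^2\le\frac Z{256},\qquad\sum_i\pi_i(f)^2\le\frac n{256}\mathbb E_z\big[(\psi-\bar\psi)^2(1+u)\big]\le\frac{6nZ}{256}.$$
Thus $Q(f)\le nZ/32$, and Lemma 3 gives $\mathbb EZ\le32C_1\varepsilon^2\sigma^2$.

For fixed $z$, $u(z)$ is an average of $n$ independent centered variables bounded above by $N$. So $\mathbb Eu^2=\|b_z-1\|_K^2/n$ and $\mathbb Eu^3\le(N/n)\mathbb Eu^2$. By Cauchy–Schwarz,
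$$\mathbb E[u\psi]\ge\mathbb E\frac{u^2}{2+u}\ge\frac{(\mathbb Eu^2)^2}{2\mathbb Eu^2+\mathbb Eu^3}\ge\frac{\|b_z-1\|_K^2}{2n+N}.$$
Averaging over $z$ completes the proof. □

## 6. Lower Bounds for Structured Distributions

The proof of Theorem 2 has three steps. First, a good channel must separate narrow bumps by a factor of order $\log(1/\varepsilon)$ more than its weakest signal. This costs two logarithms in the sample size. Second, the bump positions can be aligned with the sampling noise, which costs the third. Finally, hypercontractivity turns the aligned bumps into a perturbation to which Lemma 3 applies.

### 6.1. The Model

Let $k=\lfloor s/5\rfloor$. Cut $[0,1)$ into $k$ equal intervals and identify it with $\{1,\dots,k\}\times\mathbb T$. The pieces defining $\mathcal S$ are the $2k$ halves of these intervals. Set
$$m=\varepsilon^{-1/2},\qquad r=\frac{m-1}{m+1},\qquad L=\|\tilde P_{r^2}\|_1=\frac2\pi\log\frac{m+1/m}2.$$
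As in Section 4, $L$ is of order $\log(1/\varepsilon)$. For $x\in\mathbb T^k$, define
$$d_x(j,y)=P_r(y-x_j),\qquad v_x(j,y)=\tilde P_{r^2}(y-x_j)/L.$$
Each $d_x$ is a density bounded by $m$, and its average over uniform $x$ is $1$.

Let $v_\circ$ equal $1$ on $[0,1/2)$ and $-1$ on $[1/2,1)$. Take
$$\mathcal V=\{v_x:x\in\mathbb T^k\}\cup\{v_\circ\}.$$
On each of the $k$ intervals, $v_x-v_{x'}$ has the sign of a trigonometric polynomial of degree at most two. So it changes sign at most $5k$ times overall. Similarly, $v_x$ and $v_x-v_\circ$ change sign at most $3k+2\le5k$ times. Hence $\mathcal P(\mathcal V)$ is $(s,\varepsilon)$-structured.

Fix a good channel. We may assume $n\le kL^3/(128C_1\varepsilon^2)$, since otherwise Theorem 2 holds. Let $x$ be uniform on $\mathbb T^k$.

Let $b_{(j,t)}$ equal $kP_r(\cdot-t)$ on the $j$th interval and zero elsewhere. Then $d_x=\frac1k\sum_jb_{(j,x_j)}$ is an average of independent terms. Lemma 4, with uniform $z=(j,t)$ and $N=km$, gives
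$$\mathbb E\|d_x-1\|_K^2\le\frac1k\mathbb E_z\|b_z-1\|_K^2\le L^3\sigma^2.\tag{9}$$

### 6.2. Bumps Are Hard to Approximate

**Lemma 5.** *There is a constant $c_1>0$ such that every random variable $W$ with $I(x;W)\le c_1kL$ satisfies*
$$\mathbb E\big\|d_x-\mathbb E[d_x\mid W]\big\|_K^2\ge\sigma^2L^2/2.$$

*Proof.* For a function $F$ on $\mathbb T^k$, put
$$\mathcal HF(x)=\int_{\mathbb T}\tilde P_r(t)\,F\big(x+(t,\dots,t)\big)\,dt.$$
Apply (2) on each diagonal circle and average over the circles. This gives
$$\mathbb E(\mathcal HF)^2\le\mathbb EF^2,\qquad\mathbb E|\mathcal HF|\le C_0\big(1+\mathbb E|F|\log^+|F|\big).\tag{10}$$
We apply $\mathcal H$ pointwise to families of functions indexed by $x$. In particular, $\mathcal Hd(x)=Lv_x$.

Let $\bar d=\mathbb E[d_x\mid W]$ and $\phi_x=\mathbb E[\bar d\mid x]$. On the $j$th interval, $\bar d$ is the convolution of $P_r$ with the conditional law of $x_j$. Convexity, data processing and the independence of the $x_j$ give
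$$\mathbb ED(\phi_x\|1)\le\mathbb ED(\bar d\|1)\le\frac1k\sum_jI(x_j;W)\le\frac{I(x;W)}k\le c_1L.$$
Since $t\log^+t\le t\log t+1$, the second inequality in (10) yields
$$\mathbb E\|\mathcal H\phi(x)\|_1\le C_0(2+c_1L)\le\eta L/2,$$
for $c_1=\eta/(4C_0)$ and small $\varepsilon$.

Now consider
$$v_x':=\frac{\mathcal H(d-\phi)(x)}L=v_x-\frac{\mathcal H\phi(x)}L.$$
It has integral zero, and $\|v_x'\|_\infty\le m\|\tilde P_r\|_1/L\le2m\le1/(4\lambda)$. By Markov's inequality it is admissible with probability at least $1/2$. So $\mathbb E\|v_x'\|_K^2\ge\sigma^2/2$.

Apply the first inequality in (10) to $F(x)=\pi_y(d_x-\phi_x)$, and average over $y$. Then apply Jensen's inequality:
$$L^2\,\mathbb E\|v_x'\|_K^2\le\mathbb E\|d_x-\phi_x\|_K^2\le\mathbb E\|d_x-\bar d\|_K^2.\qquad\square$$

### 6.3. Aligning the Bumps with the Noise

Set $C_2=4(C_1+7)$ and
$$\rho^2=\frac1{8\log L},\qquad\kappa^2=2\wedge L^3\sigma^2,\qquad\zeta=\frac{C_2\,\varepsilon\kappa}{\rho\,\sigma L^2}.$$
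Then $\kappa\ge\sigma$, and $\zeta\le C_2\varepsilon/(\rho\sqrt L)\le\varepsilon<1/(2m)$.

Independently of $x$, draw $2n$ independent outputs $Y_i^+,Y_i^-$ of the channel on uniform inputs. Call these the *pairs*, and write $\pi_i^\pm=\pi_{Y_i^\pm}$. We choose one member of each pair by signs $\xi_1,\dots,\xi_n$, generated in order.

Let $W_i$ consist of the first $i$ pairs and signs. Define
$$\bar d_i=\mathbb E[d_x\mid W_i],\qquad t_i=(\pi_i^+-\pi_i^-)(d_x-\bar d_{i-1}).$$
Then $|t_i|\le2m$. Given $x$, all the pairs and the earlier signs, let $\xi_i=\pm1$ with probability $(1\pm\zeta t_i)/2$.

The pairs with index at least $i$ are independent of $(x,W_{i-1})$. So $t_i$ has mean zero given all the pairs and the earlier signs. Therefore $\xi$ is uniform on $\{\pm1\}^n$ and independent of the pairs. The sequence $Y_i:=Y_i^{\xi_i}$ has exactly the law of a compressed uniform sample.

Put
$$V=\sum_i\mathbb Et_i^2=2\sum_i\mathbb E\|d_x-\bar d_{i-1}\|_K^2.$$
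The construction gives
$$\mathbb E\sum_i\xi_i(\pi_i^+-\pi_i^-)(d_x)=\zeta V.\tag{11}$$

A sign with mean $a$ has relative entropy at most $a^2$ from a fair sign. By the chain rule, $I(x;W_n)\le\zeta^2V$. If $\zeta^2V\le c_1kL$, Lemma 5 applies to every $W_i$ and gives $V\ge n\sigma^2L^2$. Thus, in all cases,
$$V\ge\frac{c_1kL}{\zeta^2}\wedge n\sigma^2L^2.\tag{12}$$

### 6.4. Proof of Theorem 2

For fixed pairs, regard $\bar d_n$ as a function of $\xi$, and let $\tilde d=T_\rho\bar d_n$. This is a density bounded by $m$. Given the pairs, its mean is $1$, and
$$\mathbb E[\xi_i\tilde d\mid\text{pairs}]=\rho\,\mathbb E[\xi_id_x\mid\text{pairs}].$$
Since $\pi_i=\frac12(\pi_i^++\pi_i^-)+\frac{\xi_i}2(\pi_i^+-\pi_i^-)$, equation (11) gives
$$\mathbb E\sum_i\pi_i(\tilde d-1)=\rho\zeta V/2.\tag{13}$$

We next bound the quadratic cost. Let $\pi$ be one of the $\pi_i^\pm$, or $\pi_Y$ for a fresh output $Y$. In each case $\pi$ is independent of $x$. The function $F(\xi)=\pi(\bar d_n(\xi))$ is nonnegative and has mean $1$ over $\xi$. By Jensen's inequality and (9),
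$$\mathbb EF^2\le\mathbb E\pi(d_x)^2\le1+L^3\sigma^2\le L^4.$$
Apply (3) conditionally on the pairs and on $\pi$, and then use the concavity of $t^{2\rho^2}$. Since $L^{8\rho^2}=e$,
$$\mathbb E\pi(\tilde d-1)^2\le(1+L^3\sigma^2)^{2\rho^2}-1\le\kappa^2.$$
For every $f$ we have $\pi_i(f)^2\le\pi_i^+(f)^2+\pi_i^-(f)^2$. Also $\|\tilde d-1\|_1\le2$. Hence
$$\mathbb EQ(\tilde d-1)\le2n\kappa^2+n\kappa^2+4n\sigma^2\le7n\kappa^2.\tag{14}$$

Apply Lemma 3 to $f=(\varepsilon\sigma/\kappa)(\tilde d-1)$, which satisfies $\|f\|_\infty\le\varepsilon m\le1/2$. By (13) and (14),
$$\frac{C_2\varepsilon^2V}{2L^2}-7n\varepsilon^2\sigma^2\le C_1n\varepsilon^2\sigma^2.$$
So $V\le n\sigma^2L^2/2$. The minimum in (12) must therefore be its first term, and
$$n\ge\frac{2c_1kL}{\zeta^2\sigma^2L^2}=\frac{2c_1\,kL^3\rho^2}{C_2^2\,\varepsilon^2\kappa^2}\ge\frac{c_1}{8C_2^2}\cdot\frac{kL^3}{\varepsilon^2\log L}.$$
This proves Theorem 2. □

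### 6.5. Histograms

**Theorem 3.** *For every $A\ge1$ there is $c>0$ such that, for all $s\ge6$ and $\varepsilon\le c$, some $(s,\varepsilon)$-structured model has the following property. If CML learns it to accuracy $A\varepsilon$ from a histogram on finitely many intervals, possibly chosen from a pilot, then $n\ge cs/\varepsilon^3$.*

*Proof.* Let $k=\lfloor s/6\rfloor$. Here we take $\mathcal S$ to be all step functions; only Lemma 2 is needed, and it does not use separability. Let $\mathcal V$ consist of the step functions that have at most $3k$ jumps and meet the conditions of Section 5.1. The cover has crossing number at most $6k$.

Fix a good partition. Suppose that at most $k$ of its intervals have total length $a\ge4\lambda$. The function equal to $\pm1/a$ on the two halves of each of them, and zero elsewhere, lies in $\mathcal V$. It has $\|v\|_K=0$, contradicting Lemma 2. So, apart from the $k$ longest, all intervals have length at most $4\lambda/k$, and together they cover at least half of $[0,1)$.

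Let $\hat q$ be the empirical histogram density and $R=\|\hat q-1\|_1$. A centered binomial variable $U$ with variance $\tau^2$ satisfies
$$\mathbb E|U|\ge\frac{\tau^3}{(\mathbb EU^4)^{1/2}}\ge\frac{\tau\wedge\tau^2}2.$$
Summing over the short intervals gives, for an absolute constant $c'>0$,
$$\mathbb ER\ge c'\Big(1\wedge\sqrt{k/(\lambda n)}\Big).$$

Lemma 2 for $v_\circ$ gives $n\lambda^2>1/4$. Bounded differences then give $\operatorname{Var}R\le1/n<4\lambda^2$. If $n<cs/\varepsilon^3$ with $c$ small, it follows that $R>200\lambda^2/\varepsilon$ with probability at least $3/4$. On that event, concavity and Pinsker's inequality yield
$$G\ge\frac\varepsilon R\,\ell(\hat q)=\frac\varepsilon R\,nD(\hat q\|1)\ge\frac{n\varepsilon R}2>100n\lambda^2.$$
This contradicts Lemma 2 for $v_\circ$. □

## 7. General Classes

Let $\mathcal C$ be any class of distributions on a domain $\mathcal X$ of size $N$, and let $\mathcal C^\varepsilon$ be its $\varepsilon$-neighborhood in $\ell_1$. Let $n^\star(\varepsilon,\alpha)$ be the least $n$ for which a single channel, chosen without a pilot, lets CML learn every model inside $\mathcal C^\varepsilon$ to accuracy $\alpha$.

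For a map $\Phi$ from $\mathcal X$ to the unit ball of a Hilbert space, write $\Phi(p)=\mathbb E_{X\sim p}\Phi(X)$. Define the *margin*
$$\gamma(\varepsilon,\alpha)=\max_\Phi\ \inf\big\{\|\Phi(p)-\Phi(q)\|:\ p,q\in\mathcal C^\varepsilon,\ \|p-q\|_1>\alpha\big\}.$$
We exclude the trivial case in which there is no such pair.

### 7.1. Characterization

**Theorem 4.** *There is an absolute constant $C$ such that, for every class, $\varepsilon\in(0,1]$ and $\alpha>0$,*
$$\frac{\varepsilon^{1/4}}{7\sqrt{\gamma(\varepsilon,\alpha+\varepsilon)}}\le n^\star(2\varepsilon,\alpha)\le\frac{C\log(2N)}{\gamma(2\varepsilon,\alpha)^4}.$$

*Proof of the upper bound.* Let $\Phi$ attain $\gamma=\gamma(2\varepsilon,\alpha)$ in a finite-dimensional space. Append a coordinate so that every $\Phi(x)$ is a unit vector. This does not decrease distances.

On input $x$, the channel draws a standard Gaussian vector $g$ and computes $f_g(x)=\operatorname{sign}\langle g,\Phi(x)\rangle$. It outputs $g$ and a random sign with mean $f_g(x)/2$. Write $f_g(q)$ for the mean of $f_g$ under $q$. We have
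$$\mathbb Ef_g(x)f_g(x')=\frac2\pi\arcsin\langle\Phi(x),\Phi(x')\rangle.$$
The arcsine series has nonnegative coefficients. By the Schur product theorem,
$$\mathbb E\big(f_g(p)-f_g(q)\big)^2\ge\frac2\pi\|\Phi(p)-\Phi(q)\|^2.$$
Pinsker's inequality then gives $D(Kp\|Kq)\ge\gamma^2/(4\pi)$ whenever $p,q\in\mathcal C^{2\varepsilon}$ are more than $\alpha$ apart.

Each log-likelihood term $\log(1\pm f_g(q)/2)$ is $1$-Lipschitz in $f_g(q)$. A linear function of $q$ is extremized at one of the $N$ point masses. Symmetrization, contraction and the sub-Gaussian maximal inequality therefore give
$$\mathbb E\sup_q\big|\ell(q)/n+D(Kp\|Kq)\big|=\mathcal O\Big(\sqrt{\log(2N)/n}\Big).$$
For the stated $n$, with probability at least $2/3$, every $q\in\mathcal C^{2\varepsilon}$ more than $\alpha$ from $p$ has $\ell(q)<-\log2$.

*Proof of the lower bound.* Let $K$ attain $n=n^\star(2\varepsilon,\alpha)$. Write $K(y\mid x)$ for its densities with respect to a common measure, and put $M(y)=\max_xK(y\mid x)$. The map
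$$\Phi(x)=K(\cdot\mid x)/\sqrt M$$
takes values in the unit ball of $L^2$.

Fix $p,q\in\mathcal C^\varepsilon$ more than $\alpha+\varepsilon$ apart. Set
$$\theta=\frac\varepsilon{20n},\qquad T=\{y:M(y)\le(n/\theta)Kp(y)\}.$$
We claim that $\int_T|Kp-Kq|>1/(10n)$.

Suppose not, and sample from $p$. Let $x_i$ attain $M(Y_i)$, and put
$$q'=(1-\theta)q+\frac\theta n\sum_i\delta_{x_i}.$$
If $Y_i\notin T$, then $Kq'(Y_i)\ge Kp(Y_i)$. Therefore
$$e^{\ell(q')}\ge(1-\theta)^n\bigg(1-\sum_{i:Y_i\in T}\Big(1-\frac{Kq(Y_i)}{Kp(Y_i)}\Big)_+\bigg).$$
The sum has mean at most $0.1$. So with probability at least $1/2$, $e^{\ell(q')}\ge0.95\cdot0.8>1/2$.

Since $\|q'-q\|_1\le\varepsilon$, CML then fails on the model consisting of $p$ and the $\varepsilon$-ball around $q$. That model lies in $\mathcal C^{2\varepsilon}$, which proves the claim.

Finally, $\int_TM\le n/\theta$, and Cauchy–Schwarz gives
$$\|\Phi(p)-\Phi(q)\|\ge\frac{\int_T|Kp-Kq|}{(\int_TM)^{1/2}}\ge\frac{\sqrt\varepsilon}{45n^2}.$$
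Rearranging gives the bound. □

### 7.2. An Exponential Gap

A model with an $\varepsilon$-cover of size $N$ can be learned to accuracy $\mathcal O(\varepsilon)$ from $\mathcal O(\log N/\varepsilon^2)$ observations (Yatracos, 1985). Memoryless CML can need exponentially more.

**Theorem 5.** *For every $A\ge1$ there is $c>0$ with the following property. For $\varepsilon\le c$ and every power of two $N\ge2$, some model has an $\varepsilon$-cover of size $N$, yet CML with any memoryless compressor needs $n\ge cN/\varepsilon^2$ to learn it to accuracy $A\varepsilon$.*

*Proof.* Cut $[0,1)$ into $N$ equal pieces. Let $\mathcal V$ consist of the $N-1$ nonconstant Walsh functions on them, and let $b_z$ be the uniform density on a random piece $z$. For a good channel, Parseval's identity and Lemma 4 give
$$(N-1)\sigma^2\le\sum_{v\in\mathcal V}\|v\|_K^2=\mathbb E_z\|b_z-1\|_K^2\le32C_1(2n+N)\varepsilon^2\sigma^2.$$
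Since $\sigma>0$ and $\varepsilon$ is small, the bound follows. □

## Conclusion

Random censoring makes maximum likelihood nearly minimax optimal for structured univariate models, without a sieve or a penalty. The remaining factor $\log^3(1/\varepsilon)$ is unavoidable for memoryless compression, up to a factor $\log\log(1/\varepsilon)$ that we have not removed. Our bounds concern sample size, and make no claim about the cost of maximizing the likelihood. Channels that change from one observation to the next also remain to be understood.

## References

Acharya, J., Canonne, C. L., and Tyagi, H. Inference under information constraints I: Lower bounds from chi-square contraction. *IEEE Transactions on Information Theory*, 2020.

Acharya, J., Diakonikolas, I., Li, J., and Schmidt, L. Sample-optimal density estimation in nearly-linear time. In *SODA*, 2017.

Bairaktari, K., Dahl, M. E., and Larsen, K. G. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876, 2026.

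Baraud, Y., Birgé, L., and Sart, M. A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae*, 2017.

Birgé, L. and Massart, P. Rates of convergence for minimum contrast estimators. *Probability Theory and Related Fields*, 1993.

Bonami, A. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*, 1970.

Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.

Chan, S.-O., Diakonikolas, I., Servedio, R. A., and Sun, X. Efficient density estimation via piecewise polynomial approximation. In *STOC*, 2014.

Cheng, R. C. H. and Amin, N. A. K. Estimating parameters in continuous univariate distributions with a shifted origin. *Journal of the Royal Statistical Society B*, 1983.

Compton, S. and Li, J. Density estimation for Hellinger via minimum-distance estimators: mixtures of Gaussians, log-concave, and more. arXiv:2606.11469, 2026.

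Cormode, G., Kulkarni, T., and Srivastava, D. Answering range queries under local differential privacy. *Proceedings of the VLDB Endowment*, 2019.

Devroye, L. and Lugosi, G. *Combinatorial Methods in Density Estimation*. Springer, 2001.

Dubhashi, D. and Ranjan, D. Balls and bins: A study in negative dependence. *Random Structures & Algorithms*, 1998.

Edmonds, A., Nikolov, A., and Ullman, J. The power of factorization mechanisms in local and central differential privacy. In *STOC*, 2020.

Eldan, R. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 2013.

Hao, Y. and Orlitsky, A. Compressed maximum likelihood. In *ICML*, 2021.

Kalai, A. T., Moitra, A., and Valiant, G. Efficiently learning mixtures of two Gaussians. In *STOC*, 2010.

Kiefer, J. and Wolfowitz, J. Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Annals of Mathematical Statistics*, 1956.

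Kwapień, S. and Pełczyński, A. The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, 1970.

Turnbull, B. W. The empirical distribution function with arbitrarily grouped, censored and truncated data. *Journal of the Royal Statistical Society B*, 1976.

Wong, W. H. and Shen, X. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics*, 1995.

Yatracos, Y. G. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 1985.

Zygmund, A. *Trigonometric Series*, 2nd edition. Cambridge University Press, 1959.
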